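# The Typical Running Time of Antichain Algorithms on Random Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the antichain algorithms of Doyen and Raskin on random automata with $n$ states, a fixed alphabet of at least two letters, and fixed densities $r>0$ of transitions and $0<f<1$ of accepting states. In the Tabakov–Vardi model, the median running time of their algorithm for Büchi universality is polynomial if and only if $r\neq1$ and $rf\neq1$. On these two curves, the time is $\exp(n^{\Omega(1)})$ with high probability. The second curve is caused by the algorithm: for every $r\ne1$, with high probability, the Ramsey-based algorithm is polynomial and an equivalent deterministic parity automaton can be built in polynomial time. If each transition formula is made conjunctive with a fixed probability strictly between $0$ and $1$, then no density is critical. With high probability, the antichain algorithm for emptiness of these alternating Büchi automata is polynomial, and so is their determinization.

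## 1. Introduction

Checking a system against a nondeterministic Büchi automaton (NBW) is a language inclusion problem. It is PSPACE-complete, as are universality of NBW and emptiness of alternating Büchi automata (ABW). The classical solutions apply the exponential constructions of Kupferman and Vardi [KV01] and of Miyano and Hayashi [MH84]. Doyen and Raskin [DR09] showed how to leave these constructions implicit by computing with antichains. On the random automata of Tabakov and Vardi [TV05, TV07], their universality algorithm handled 120 states where earlier implementations handled 8.

These experiments do not show how the algorithm scales. For transition density $r=2$ and acceptance densities $f$ from $0.3$ to $0.7$, Doyen and Raskin describe the median time as roughly exponential. We decide, for every fixed $r>0$ and $0<f<1$, whether it is polynomial. All our results concern a fixed alphabet of at least two letters, with the number $n$ of states tending to infinity.

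- **Universality of NBW.** If $r\ne1$ and $rf\ne1$, then the median running time of the antichain algorithm is polynomial, as is every other fixed quantile (Theorem 5.4). If $r=1$ or $rf=1$, then with high probability it builds an antichain of size $\exp(\Omega(n^{1/25}))$ (Theorem 5.6).
- **Emptiness of ABW.** We extend the model by making each transition formula conjunctive with a fixed probability in $(0,1)$. The antichain algorithm for emptiness is then polynomial with high probability, for all $r$ and $f$ (Theorem 4.2).
- **Determinization.** For these ABW, and for NBW with $r\ne1$, an equivalent deterministic parity automaton can be computed in polynomial time with high probability (Theorem 6.1). In the worst case, determinizing ABW is doubly exponential.

The curve $rf=1$ also separates the two main approaches to Büchi universality, which Fogarty and Vardi compared experimentally [FV10, FV12]. The worst-case bounds are $2^{O(n\log n)}$ for the rank-based antichain algorithm and $2^{O(n^2)}$ for the Ramsey-based algorithm. On this curve, only the latter is typically polynomial (Corollary 5.7).

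The idea behind the upper bounds is the following. Unfold the automaton along a word of logarithmic length. The behavior of many vertices is settled by the next few letters. We show that, for all words simultaneously, the paths that avoid settled vertices can be cut by a few vertices. So little information crosses the unfolding, and few antichain elements can arise. For NBW this fails at the critical density $r=1$. The universality algorithm also records the paths that stay inside the accepting states. These states form a random automaton of density $rf$, which gives the second curve.

Rigorous results on random nondeterministic automata have mainly concerned finite words and other distributions. Dense random automata have small subset automata [BC26, CDKN25]. Adding one transition to a random deterministic automaton already makes the expected state complexity superpolynomial [CDKN25]. In the Tabakov–Vardi model, Clemente and Mayr [CM19] compute the probability that the transition relation is total. We know of no published asymptotic analysis of the antichain algorithms on this model. Our proofs borrow two techniques: the counting of walks in graphs without nearby cycles, from the trace method [Bor20], and the recursion for random and-or trees [LMS98].

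*Structure of the paper.* Section 2 recalls the model and the algorithms. Section 3 proves that small cuts exist. Sections 4 and 5 treat emptiness of ABW and universality of NBW, and Section 6 treats determinization and language inclusion.

## 2. Büchi Automata and Antichain Algorithms

An ABW is a tuple $\mathcal A=\langle \mathsf{Loc},\iota,\Sigma,\delta,\alpha\rangle$, where $\iota$ is the initial state, $\alpha$ is the set of accepting states, and each $\delta(x,\sigma)$ is a positive Boolean formula over $\mathsf{Loc}$. It is an NBW if all formulas are disjunctions. In our random automata, $\delta(x,\sigma)$ is the disjunction or the conjunction of a set of states, the *$\sigma$-successors* of $x$. We write $\mathsf{Pre}_u(S)$ for the set of states that have a walk labeled $u$ into $S$.

For a word $w=w_1w_2\cdots$, the graph $G_w$ has vertices $(x,t)$, and an edge from $(x,t)$ to $(y,t+1)$ whenever $y$ is a $w_{t+1}$-successor of $x$. We call $t$ the *layer* of $(x,t)$. An infinite word $w$ is accepted if Eve wins the following game on $G_w$ from $(\iota,0)$. Eve moves at disjunctions and Adam at conjunctions, a player who cannot move loses, and Eve wins the infinite plays that visit $\alpha$ infinitely often.

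**The randomized model.** Fix $k=|\Sigma|\ge2$, $r>0$, $f\in(0,1)$ and $p\in(0,1]$, and let $|\mathsf{Loc}|=n$. The following choices are independent.

- For each $\sigma$, the $\sigma$-transitions form a uniformly random set of $m_\sigma=\lceil rn\rceil$ pairs of states.
- The set $\alpha$ is a uniformly random set of $\lceil fn\rceil$ states.
- Each $\delta(x,\sigma)$ is a disjunction with probability $p$, and a conjunction otherwise.

The Tabakov–Vardi model is the case $p=1$. Constants may depend on $k,r,f,p$, and *w.h.p.* means with probability tending to $1$.

Our proofs only use $m_\sigma=rn+O(n^{3/5})$. Hence they also apply to the restriction $\mathcal A|_\alpha$ of $\mathcal A$ to $\alpha$, with density $rf$. Indeed, w.h.p. it has $rf|\alpha|+O(n^{3/5})$ transitions per letter, and given these numbers its transitions are uniform.

**The algorithms.** Both algorithms of [DR09] evaluate
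$$\nu Y\cdot\mu X\cdot\big(\mathsf{Pre}(X)\cup(\mathsf{Pre}(Y)\cap\alpha')\big)$$
by nested iteration, on an implicit NBW with accepting set $\alpha'$. Sets are represented by antichains of pairs $(s,o)$, and the iteration of $Y$ starts from two *initial pairs*. The $\sigma$-predecessors of a pair are represented by a subset of the two pairs
$$\mathsf{step}_\sigma(s,o)=(\Gamma_\sigma s,\Gamma_\sigma\bar o),\qquad \mathsf{reset}_\sigma(s,o)=(\Gamma_\sigma\bar o,\bot).$$
Union discards subsumed pairs. Intersection with $\alpha'$ keeps the pairs with $o=\bot$.

For *emptiness of ABW* [DR09, Algorithm 1], $o\subseteq s$ are sets of states, $\bot=\emptyset$, and
$$\Gamma_\sigma S=\{x\mid S\models\delta(x,\sigma)\},\qquad \bar o=o\cup(s\cap\alpha).$$
The initial pairs are $(\mathsf{Loc},\mathsf{Loc})$ and $(\mathsf{Loc},\bot)$.

For *universality of NBW* [DR09, Algorithm 2], $s\le o$ are functions $\mathsf{Loc}\to\mathbb N\cup\{\infty\}$, and $\bot$ is the constant $\infty$. The value $(\Gamma_\sigma s)(x)$ is the maximum of $s$ over the $\sigma$-successors of $x$, with $\max\emptyset=0$, rounded up to an even number if $x\in\alpha$. Further,
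$$\bar o(x)=\begin{cases}o(x)&\text{if }x\in\alpha,\\ \min\{o(x),\lceil s(x)\rceil^{\rm odd}\}&\text{otherwise,}\end{cases}$$
where $\lceil\cdot\rceil^{\rm odd}$ rounds up to an odd number. The initial pairs are $(0,0)$ and $(0,\bot)$. The reset is always returned, and the step is returned unless its second component is $\bot$. A pair subsumes another if it is pointwise at most the other and both or neither have $o=\bot$.

This algorithm identifies all values above $2(n-|\alpha|)$ with $\infty$. Applying this truncation before and after an operation gives the same result as applying it only afterwards. We therefore compute with untruncated values, and truncate when we count.

A *history* consists of a word $w\in\Sigma^N$, a set $R\subseteq\{0,\dots,N-1\}$ and an initial pair $(s_N,o_N)$. The pair $(s_t,o_t)$ is obtained from $(s_{t+1},o_{t+1})$ by the *operation of layer $t$*, which is $\mathsf{reset}_{w_{t+1}}$ if $t\in R$ and $\mathsf{step}_{w_{t+1}}$ otherwise. The *outcome* of the history is $(s_0,\bar o_0)$, truncated in the case of universality.

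**Lemma 2.1.** *Each algorithm runs in time polynomial in $n$ and the number of outcomes.*

*Proof.* The operations depend only on $(s,\bar o)$. So if there are $m$ outcomes, all stored pairs belong to a set of at most $2km+2$ pairs. Each iteration is monotone, and each strict change in it changes the number of these pairs that are subsumed. Thus each loop stops within $2km+3$ rounds. ∎

**Exploration.** We often reveal $\mathcal A$ gradually. A *slot* is a triple $(x,\sigma,y)$, and its *row* is $(x,\sigma)$. A state is *seen* once it has served as a starting point or has been found as an endpoint of a transition.

Suppose that at most $\Delta=o(n)$ rows have been touched, at most $\Delta$ transitions found, and at most $\Delta$ states seen. Take a row with at most $\Delta$ revealed slots. The number of its further transitions is hypergeometric. Outside an event of probability
$$O(\Delta/n+n^{-2/5}),\tag{1}$$
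it can be coupled with a Poisson variable of mean $r$, and all these transitions lead to unseen states. Following a word from this row thus produces a Poisson($r$) Galton–Watson tree, with error (1) per row. We reveal slots one at a time, and stop when the coupling fails or a prescribed number of states has been found.

For $r>1$, the extinction probability $q$ of this tree satisfies $rq<1$, and on survival its generations grow exponentially [AN72].

## 3. Settled Vertices and Small Cuts

In this section, $p<1$ or $r\ne1$. Let
$$d=\lceil(\log\log n)^2\rceil,\qquad M=\lceil\log^3n\rceil,\qquad h=\lfloor c_0\log n\rfloor,\qquad L=\lceil C\log n\rceil,$$
where the constant $c_0$ is sufficiently small and the constant $C$ is sufficiently large.

**Definition 3.1.** Let $x$ be a state and $u\in\Sigma^d$.

- If $p<1$, unfold $\delta$ from $x$ along $u$. Then $x$ is *settled for $u$* if the resulting formula has the same value with all variables false as with all variables true.
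- If $p=1$ and $r>1$, then $x$ is *settled*, or *fertile*, for $u$ if more than $dM$ states are reachable from $x$ by prefixes of $u$.
- If $p=1$ and $r<1$, then no state is settled or fertile.

A vertex $(x,t)$ of $G_w$ is settled if $x$ is settled for $w_{t+1}\cdots w_{t+d}$.

For $p<1$, consider a random formula with Poisson($r$) many inputs, each true independently with probability $z$. It is true with probability
$$g(z)=p\,(1-\exp(-rz))+(1-p)\exp(-r(1-z)).$$

**Lemma 3.2.** *For $0<p<1$, the map $g$ has a unique fixed point $z_*$ in $[0,1]$, and $g'(z_*)<1$. There are $\lambda<1$ and $\eta>0$ such that $zg'(z)\le\lambda g(z)$ on $[0,z_*+\eta]$.*

*Proof.* We have $g(0)>0$ and $g(1)<1$, and $g''$ is increasing. So for any fixed point $z_*$, either $g$ is concave on $[0,z_*]$ or it is convex on $[z_*,1]$. In the first case $g'(z_*)\le(z_*-g(0))/z_*<1$. In the second, $g'(z_*)\le(g(1)-z_*)/(1-z_*)<1$. Every crossing of the diagonal is thus downwards, so there is exactly one.

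The function $zg'(z)-g(z)$ has derivative $zg''(z)$, so its maximum on $[0,z_*]$ is at an endpoint. It is negative at both endpoints, and the last claim follows by continuity. ∎

**Lemma 3.3.** *There is $\theta\le1$ with $r\theta<1$ such that the following holds for large $n$. Let $H$ be a set of at most $\log^2n$ slots, let $x_1,\dots,x_m$ be distinct states occurring in $H$, and let $u_1,\dots,u_m\in\Sigma^d$. Given that all slots of $H$ are transitions, the probability that every $x_i$ is unsettled for $u_i$ is at most $\theta^m$.*

*Proof.* For $p=1$ and $r<1$, take $\theta=1$. Otherwise, for $i=1,\dots,m$ in turn, explore from $x_i$ along $u_i$, starting with its transitions outside $H$ and stopping after $dM+1$ states. Whatever the earlier explorations found, the coupling fails with probability $o(1)$.

If $p=1$ and $r>1$, this exploration proves that $x_i$ is fertile with probability $1-q-o(1)$, because $dM=\exp(o(d))$. Take $\theta$ slightly above $q$.

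If $p<1$, explore only to a constant depth $d_1$ below the successors of $x_i$. A disjunction is settled if some successor evaluates to true with all leaves false. A conjunction is settled if some successor evaluates to false with all leaves true. So the exploration fails to prove $x_i$ settled with probability at most
$$p\exp(-rg^{d_1}(0))+(1-p)\exp(-r(1-g^{d_1}(1)))+o(1),$$
where $g^{d_1}$ is the iterate of $g$. As $d_1\to\infty$, the main term tends to $g'(z_*)/r<1/r$. ∎

The obstacle to a direct union bound over paths is that different paths can use the same transition at different times. The next two lemmas control this reuse. Call a directed multigraph *sparse* if, ignoring directions, every connected set of at most $3h$ edges contains at most one cycle.

**Lemma 3.4.** *W.h.p. the transition graph of $\mathcal A$ is sparse. In a sparse graph, distinct cycles of length at most $h$ are disjoint, and at most two walks have given endpoints and a given length at most $h$.*

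*Proof.* A violation gives $v\le3h$ states spanning $v+1$ transitions. The expected number of these is at most
$$\sum_{v\le3h}\binom nv\binom{kv^2}{v+1}(2r/n)^{v+1}\le\exp(O(h))/n,$$
which is $o(1)$ for small $c_0$. The claim on cycles is immediate.

The union of three walks as in the statement has at most one cycle. If this cycle is directed, the length of a walk fixes its number of turns. Otherwise the only possible choice is the side on which the cycle is passed. So two of the walks coincide. ∎

Fix a constant $K_0$. A *shape* is an isomorphism class of sparse unlabeled multigraphs equipped with $K_0$ walks of length $L$ that cover them. We write $v$ and $e$ for its numbers of vertices and edges, and put $a=e-v+2K_0$.

Traverse the walks one after another. An *ear* begins with an edge not used before, and continues until the walk enters a previously visited vertex or ends. The ears partition the edges, and all their inner vertices are distinct.

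**Lemma 3.5.** *A shape has at most $a$ ears. If $\Lambda\ge1$ and $\rho$ are constants with $\rho\exp(1/C)<1$, then for all $D$,*
$$\sum_{\text{shapes with }e>D}\Lambda^{a}\,n^{v-e}\rho^{e}\le(\log n)^{O(1)}\big(\rho\exp(1/C)\big)^{D}.$$

*Proof.* At least $v-K_0$ edges discover a vertex. So at most $e-v+K_0$ ears end at a previously visited vertex, and at most $K_0$ others end with their walk.

Name the vertices in order of appearance. The graph is determined by the endpoints and lengths of its ears. By Lemma 3.4, each walk is determined by its vertices at every $h$-th step and at its end, together with one bit per piece. As $L/h=O(1)$, there are $(\log n)^{O(a)}$ shapes with given $v$ and $e$.

For fixed $e$, the terms with $v\le e$ are therefore bounded by a geometric series of sum $(\log n)^{O(1)}\rho^e$. If $v>e$, then $a<2K_0$ and at least $v-e$ components are trees. Each contains a whole walk, and thus at least $L$ edges. Hence $n^{v-e}\le n^{e/L}\le\exp(e/C)$. Now sum over $e>D$. ∎

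Call $\mathcal A$ *$K$-narrow* if the following holds for every $w\in\Sigma^{L+d}$ and every set $T$ of at most $d^3$ layers. There is a set of at most $K$ vertices of $G_w$, the *cut*, such that every path from layer $0$ to layer $L$ meets the cut or meets a settled vertex in a layer outside $T$.

**Theorem 3.6.** *Let $p<1$ or $r\ne1$. There are constants $K_0$ and $\rho<1$ such that, for $K_0\le K\le\log n$, the automaton $\mathcal A$ is $K$-narrow with probability $1-O(\rho^K)-o(1)$.*

*Proof.* Choose $\rho\in(r\theta,1)$, and then $K_0$ and $C$ with $k^{1/K_0}\rho\exp(1/C)<1$. We may discard the event that $\mathcal A$ is not sparse. Call a path from layer $0$ to layer $L$ *thin* if it has at most $d^3$ settled vertices. Apply Menger's theorem after deleting the settled vertices outside the layers $T$. It then suffices to show that no $G_w$ has $K$ vertex-disjoint thin paths.

*First, w.h.p. any $K_0$ disjoint thin paths use at most $D=d^4$ distinct transitions.* Such paths project to walks in $\mathcal A$, which have a shape. At each step the walks use $K_0$ distinct transitions with the same label. So the equivalence relation on edges generated by simultaneous use has at most $e/K_0$ classes. The labels of these classes determine $w_1\cdots w_L$. A given shape therefore allows at most $k^{e/K_0+d}$ words $w$, and at most $n^v$ choices of states.

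The required transitions are present with probability at most $((r+o(1))/n)^e$. The ears have at least $e-a$ inner vertices, and at most $K_0d^3$ of them are settled at their first visit. By Lemma 3.3, this has conditional probability at most $(e+1)^{K_0d^3}\theta^{\,e-a-K_0d^3}$. By Lemma 3.5, the total probability for $e>D$ is at most
$$\exp(O(d^3\log\log n))\,\big(k^{1/K_0}\rho\exp(1/C)\big)^{D}=o(1).$$

*Second, we exclude $K$ disjoint thin paths that each use at most $D$ transitions.* By sparsity, each of the corresponding walks contains a unique cycle. It uses each transition off the cycle at most once, and it cannot leave the cycle and return. So it winds around the cycle from time $D$ to time $L-D$.

Let $\pi$ be the least period of $w_{D+1}\cdots w_{L-D}$, and let $u=w_{D+1}\cdots w_{D+\pi}$, which is primitive. A word with periods $i,j$ and length at least $i+j$ has period $\gcd(i,j)$ [FW65]. So $\pi$ divides the length of each cycle, and each cycle spells a power of $u$.

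Each state of a cycle is visited more than $d^3$ times between times $D$ and $L-D-d$, always followed by the same $d$ letters. Hence it is unsettled for the word read from it along the cycle.

A cycle spelling $u^i$ has exactly $i$ states from which it spells $u^i$. At time $D$ the paths occupy $K$ distinct states of this kind. After dropping some cycles, we obtain disjoint cycles of total length $j\pi$ with $K\le j\le K+D$. Given $u$ and $j$, there are at most $\binom nj\,j!\,n^{j(\pi-1)}\le n^{j\pi}$ such families. By Lemma 3.3, each is present and unsettled with probability at most $(\rho/n)^{j\pi}$. The total is at most
$$\sum_{\pi\ge1}\sum_{j\ge K}k^\pi\rho^{j\pi}=O(\rho^K).\qquad∎$$

## 4. Emptiness of ABW

Let $0<p<1$. The operations of a history define a monotone circuit with two gates for each vertex $(x,t)$. Gate 1 computes whether $x\in s_t$, and gate 2 whether $x\in\bar o_t$. A gate *reads channel $i$* if it applies $\delta(x,w_{t+1})$ to the gates numbered $i$ in layer $t+1$.

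- Gate 1 reads channel 1 if $t\notin R$, and channel 2 if $t\in R$.
- If $x\in\alpha$, then gate 2 reads the same channel as gate 1.
- If $x\notin\alpha$, then gate 2 reads channel 2 if $t\notin R$, and is constantly false if $t\in R$.

A gate is *open* if its value changes when the gates $d$ layers further on are switched from all false to all true. A path of the circuit is open if all its gates are open. Openness depends on $R$, which the labels of the transitions do not determine, so Theorem 3.6 does not apply. We obtain cuts of size $O(\log n)$ instead. This suffices because the values are Boolean.

**Lemma 4.1.** *There are constants $\Lambda\ge1$ and $\rho<1$ such that the following holds for large $n$. Fix the operations and a set $H$ of $e\le\log^2n$ slots. Fix at most $a$ walks in $H$, each placed at given layers, that cover all but at most $a$ slots, and such that no state is the source of two of their steps. The probability that $H$ is present and each walk is the projection of an open path is at most $\Lambda^a(\rho/n)^e$.*

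*Proof.* We first treat a block $x_0,\dots,x_b$ of constant length $b$, numbering its layers $0,\dots,b$. Explore from $x_0,\dots,x_{b-1}$ through transitions outside $H$, up to layer $b+d_1$, where $d_1$ is a constant. Reveal also the connectives and the membership in $\alpha$ of the states involved. Up to an error $o(1)$, we obtain independent Poisson trees in which each state is accepting with probability $f$.

Let $z_t^-\in[0,1]^2$ give the probabilities that the two gates at the root of such a tree in layer $t$ are true when layer $b+d_1$ is all false. Define $z_t^+$ likewise with that layer all true. Then $z_t^\pm=F_t(z_{t+1}^\pm)$, where
$$F_t(z_1,z_2)=\begin{cases}\big(g(z_1),\ fg(z_1)+(1-f)g(z_2)\big)&\text{if }t\notin R,\\ \big(g(z_2),\ fg(z_2)\big)&\text{if }t\in R.\end{cases}$$
After $i\ge1$ of these maps, both coordinates lie in $[fg(0),g^i(1)]$. For large $i$ this is contained in $J=[fg(0),z_*+\eta]$. On $J^2$, Lemma 3.2 shows that the nonnegative Jacobian $F_t'$ satisfies
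$$F_t'(z)\,z\le\lambda F_t(z)\quad\text{coordinatewise}.\tag{2}$$
So $F_t$ contracts the distance $\max_i|\log z_i-\log z_i'|$ by the factor $\lambda$. For large $d_1$, the vectors $z_t^-$ and $z_t^+$ with $t\le b$ therefore lie in $J^2$ and are as close as we wish, uniformly in $R$ and $b$.

Suppose a gate at $x_t$ reads channel $i$. By monotonicity, it can be open only if none of the explored successors forces its value. For large $d_1$, this has probability
$$p\exp(-rz^-_{t+1,i})+(1-p)\exp(-r(1-z^+_{t+1,i}))\le g'(z^-_{t+1,i})/(r\sqrt\lambda).$$
Now average over whether $x_t\in\alpha$. The probability that gate $i'$ reads channel $i$ and is not forced is at most the $(i',i)$ entry of $F_t'(z^-_{t+1})/(r\sqrt\lambda)$.

Summing over sequences of channels multiplies these matrices. By (2), the entries of the product of the $b$ Jacobians sum to at most $2\lambda^b/(fg(0))$. So the exploration is compatible with an open path along the block with probability at most $2\lambda^{b/2}r^{-b}/(fg(0))+o(1)$. For a large constant $b$, this is at most $r^{-b}/2$.

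Finally, divide the walks into disjoint blocks, of which there are between $e/b-2a$ and $e/b$, and explore them in turn. The bound holds for each block given the earlier ones, since their source states are distinct. Multiplying by the probability that $H$ is present, which is at most $((r+o(1))/n)^e$, proves the lemma for any $\rho\in(2^{-1/b},1)$. ∎

**Theorem 4.2.** *For all $r>0$ and $f,p\in(0,1)$, there is $c$ such that w.h.p. the antichain algorithm decides emptiness of $\mathcal A$ in time at most $n^c$.*

*Proof.* There are $(2k)^{L+d}$ choices for the operations of the first $L+d$ layers. We claim that there are constants $C_1,C_2$ such that, for any constant $K_0$, w.h.p. $\mathcal A$ is sparse and the following hold for all these choices.

(i) Any $K_0$ open paths from layer $0$ to layer $L$ use at most $C_1L$ distinct transitions.

(ii) For each $t<L$, consider the cycles of length at most $h$ that some open path traverses once, starting in layer $t$ and ending by layer $L$. Their total length is at most $C_2L$.

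For (i), apply Lemma 4.1 to the ears of the shape, each without its first edge. By Lemma 3.5, the failure probability is at most $(2k)^{L+d}(\log n)^{O(1)}(\rho\exp(1/C))^{C_1L}$. This is $o(1)$ for a constant $C_1$ that does not depend on $K_0$.

For (ii), the cycles are disjoint, so a violation contains a family whose total length lies in $(C_2L,C_2L+h]$. By Lemma 4.1, the expected number of such families with $j_i$ cycles of length $i$ is at most $\prod_i(\Lambda\rho^i)^{j_i}/j_i!$. The sum over all relevant $(j_i)$ is at most
$$\rho^{C_2L/2}\prod_{i\ge1}\exp(\Lambda\rho^{i/2})=O(\rho^{C_2L/2}).$$
For large $C_2$, this allows a union bound over the operations and $t$.

Let $C_3$ be a constant with $C_3\ge L/h+1$, and take $K_0>2C_1C_3$. Fix the operations. Greedily select open paths from layer $0$ to layer $L$, each adding more than $L/(2C_3)$ transitions to those already selected. By (i), this stops with a set $E$ of at most $C_1L$ transitions. Every open path between these layers then uses at most $L/(2C_3)$ distinct transitions outside $E$.

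Say that a path *loops* at time $t$ if its state at that time recurs within $h$ steps. By sparsity, it then traverses a cycle as in (ii). A path uses a given transition at no more than $C_3$ non-looping times. So during at least half of its $L$ steps, it loops or uses $E$.

Now take a family of disjoint open paths. At some time $t$, at least half of them loop or use $E$. At that time each state carries at most two of the paths. So the family has at most $4(C_1+C_2)L$ members, and by Menger's theorem that many gates meet all open paths from layer $0$ to layer $L$.

In a history of length at least $L+d$, the operations of the first $L+d$ layers determine the value of each non-open gate up to layer $L$. Together with the values on the cut, they therefore determine the outcome. There are $(2k)^{L+d}2^{O(L)}=n^{O(1)}$ such outcomes, and $n^{O(1)}$ shorter histories. Lemma 2.1 concludes the proof. ∎

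## 5. Universality of NBW

In this section $p=1$. A vertex is *co-fertile* if it is fertile when the transitions and the word are reversed.

**Lemma 5.1.** *Let $r>1$. W.h.p., for every infinite word $w$, every fertile vertex $(x,t)$ of $G_w$ reaches:*

*(a) a fertile accepting vertex in each layer $t'>t+d$;*

*(b) in each layer $t'\ge t+2L$, the start of a path of $\lfloor L/d\rfloor$ steps whose vertices are all accepting;*

*(c) every co-fertile vertex in each layer $t'\ge t+2L$, by a path that visits $\alpha$.*

*Proof.* By concatenation, it suffices to prove (a) for $d<t'-t\le2d+1$, and to prove (b) and the reachability in (c) for $t'-t=L$. There are then polynomially many choices of the states and of the relevant factor of $w$. We bound the failure probability for each by $\exp(-\Omega(M))$.

We fix $\alpha$ and let the slots be present independently, with probabilities $m_\sigma/n^2$. Conditioning on the numbers of transitions recovers our model, and multiplies probabilities by at most $(n^2+1)^k$.

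Compute the sets reached from $x$ layer by layer. Stop as soon as one layer contains $M$ states that occur in no earlier layer. If $x$ is fertile, this happens within $d$ layers, and no slot leaving these $M$ states has been revealed.

From then on we keep a set $S$ of states with unrevealed outgoing slots, where $M\le|S|\le n^{2/3}$. We reveal the slots from $S$ to unseen states for the next letter. Only the states that we keep are marked as seen, so $o(n)$ states are ever seen. Each unseen state is hit independently with probability $(1+o(1))r|S|/n$. By Chernoff's bound, except with probability $\exp(-\Omega(M))$, at least $(1+r)|S|/2$ states are hit, including at least $f|S|/2$ accepting ones. So $S$ grows to size $\lfloor n^{2/3}\rfloor$ within $L/3$ layers, and can be kept at that size.

For (a), we obtain $fM/2$ accepting states in layer $t'$ with unrevealed outgoing slots. Explore from each in turn through unseen states, stopping after $dM+1$ states. Each is found to be fertile with conditional probability at least $1-q-o(1)$.

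For (b), keep only accepting states from layer $t'$ on. The set remains large enough, since $n^{2/3}(f/2)^{L/d+1}=n^{2/3-o(1)}$.

For (c), run the procedure forwards to the middle of the interval. Then run it backwards from the co-fertile vertex to the next layer. The forward search reveals only slots that leave seen states. So it does not affect the backward growth steps, which examine slots that leave unseen states. None of the $\Theta(n^{4/3})$ slots between the two final sets has been revealed. All are absent with probability $\exp(-\Omega(n^{1/3}))$. ∎

The *profile* of a word $w$ is the matrix $P_w$ in which $P_w(x,y)$ is $2$ if some $w$-walk from $x$ to $y$ visits $\alpha$, is $1$ if there are $w$-walks but none visits $\alpha$, and is $0$ otherwise. Profiles multiply over the semiring $\{0,1,2\}$ in which the sum is the maximum, and the product is the maximum except that $0$ is absorbing.

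**Lemma 5.2.** *Let $r\ne1$. W.h.p. there are $n^{O(1)}$ profiles, and for each $w\in\Sigma^{4L}$ there are at most $n$ sets of the form $\mathsf{Pre}_w(S)$.*

*Proof.* Let $K=\lceil\sqrt{\log n}\rceil$. W.h.p. both $\mathcal A$ and its reverse are $K$-narrow. For $w\in\Sigma^{4L}$, take a forward cut in layers $[0,L]$ and a backward cut in layers $[3L,4L]$, both with $T=\emptyset$.

Let $S_1$ be the set of states in layer $0$ that reach a fertile vertex by layer $L$. Define $S_2$ symmetrically in layer $4L$. A path that avoids both cuts leads from $S_1$ to $S_2$, and $P_w$ equals $2$ on $S_1\times S_2$ by Lemma 5.1(c). For $r<1$ these sets are empty. The paths through any one vertex contribute a column times a row. Hence $P_w=Q_wQ'_w$ with inner dimension $2K+1$.

Each $\mathsf{Pre}_w(S)$ is a union of supports of columns of $Q_w$, which leaves at most $2^{2K+1}\le n$ possibilities. For $|w|=|w'|=4L$ we have $P_{wuw'}=Q_w(Q'_wP_uQ_{w'})Q'_{w'}$. So the words of length at least $8L$ have at most $k^{8L}3^{(2K+1)^2}=n^{O(1)}$ profiles, and there are $n^{O(1)}$ shorter words. ∎

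Profiles do not determine the ranks that the algorithm computes. The next lemma supplies the missing information: a vertex with a suitable path has either rank $\infty$ or the largest finite rank possible.

Steps fix $(0,0)$, and resets turn it into $(0,\bot)$. So we need only consider histories with initial pair $(0,\bot)$. We add $N$ to $R$, and put
$$j(t)=|R\cap[t,N)|,\qquad I_t=\{x\mid s_t(x)=\infty\},$$
$$U_t=\alpha\ \text{ for }t\in R,\qquad U_t=\alpha\cap\mathsf{Pre}_{w_{t+1}}(U_{t+1})\ \text{ for }t\notin R.$$
Thus $x\in U_t$ if and only if $(x,t)$ has a path of accepting vertices to the first layer of $R$ that is at least $t$.

**Lemma 5.3.** *In every such history, for any NBW:*

*(a) The finite values of $s_t$ are at most $2j(t)$, and those of $\bar o_t$ are at most $2j(t)+2$.*

*(b) The function $\bar o_t$ is infinite exactly on $I_t\cup U_t$. For $t<N$, the set $I_t$ equals $\mathsf{Pre}_{w_{t+1}}(I_{t+1})$ if $t\notin R$, and $\mathsf{Pre}_{w_{t+1}}(I_{t+1}\cup U_{t+1})$ if $t\in R$.*

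*(c) Suppose $(x,t)$ has a path to layer $N$ whose vertices in layers of $R$ are accepting. Then $s_t(x)$ and $\bar o_t(x)$ are determined by $x$, $j(t)$, $I_t$ and $U_t$.*

*Proof.* We use downward induction on $t$, and the inequality $s_t\le o_t$. In layer $N$, the function $s_N$ is $0$, and $\bar o_N$ is $\infty$ on $\alpha$ and $1$ elsewhere.

(a) The map $\Gamma_\sigma$ preserves even upper bounds on finite values, and a reset increases $j$ by one. On $\alpha$ we have $\bar o_t=o_t$. Off $\alpha$, either $\bar o_t(x)\le2j(t)+1$ or $s_t(x)=\bar o_t(x)=\infty$.

(b) The formulas for $I_t$ follow from the claim on $\bar o_{t+1}$. We have $\bar o_t(x)=\infty$ if and only if $x\in I_t$, or $x\in\alpha$ and $o_t(x)=\infty$. The function $o_t$ is infinite everywhere if $t\in R$, and exactly on $I_t\cup\mathsf{Pre}_{w_{t+1}}(U_{t+1})$ otherwise. This gives the claim on $\bar o_t$.

(c) Along the path, $s_t\ge2j(t)$ and $\bar o_t\ge2j(t)+1$. Indeed, steps preserve these inequalities. At a reset the vertex is accepting, so $s_t\ge2j(t+1)+2=2j(t)$ and $\bar o_t=\infty$. By (a), $s_t(x)$ is therefore $2j(t)$ or $\infty$. If $\bar o_t(x)$ is finite, it is $2j(t)+1$ for $x\notin\alpha$. For $x\in\alpha$ it is even, and hence $2j(t)+2$. Part (b) tells which values are infinite. ∎

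**Theorem 5.4.** *Let $p=1$, $r\ne1$ and $rf\ne1$. For every $\varepsilon>0$ there is $c$ such that, for all large $n$, the antichain algorithm decides universality of $\mathcal A$ in time at most $n^c$ with probability at least $1-\varepsilon$.*

*Proof.* Choose a constant $K$ such that, for large $n$, the following hold together with probability at least $1-\varepsilon$. The automaton $\mathcal A$ is $K$-narrow, it satisfies Lemma 5.1 if $r>1$, and both $\mathcal A$ and $\mathcal A|_\alpha$ satisfy Lemma 5.2. The last condition is where we use $rf\neq1$.

We count outcomes. There are $n^{O(1)}$ histories with $N\le8L$, so let $N>8L$. When applying Lemma 5.1, we extend $w$ arbitrarily to an infinite word.

Call the truncation of $(s_t(x),\bar o_t(x))$ the *value* of $(x,t)$. It is determined by the operation of layer $t$ and the values of the successors. Hence, if a set of vertices meets every path from layer $t$ to layer $t+L$, its values and the operations determine all values in layer $t$. A cut has at most $(2n+2)^{2K}$ assignments of values.

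*Case 1: $r<1$, or $R$ has consecutive elements $t_1<t_2$ with $t_1\ge3L$ and $t_2-t_1\le L/d$.* For $r<1$ there are no fertile vertices. Otherwise, by Lemma 5.1(b), each fertile vertex in layers $[0,L]$ reaches $U_{t_1+1}$ in layer $t_1+1$. By Lemma 5.3(b), its value is $(\infty,\infty)$. So the outcome is determined by the operations of the first $L+d$ layers and the values on a cut with $T=\emptyset$.

*Case 2: $r>1$, and the elements of $R$ in $[3L,N]$ are more than $L/d>d$ apart.* Let
$$T=\{t\in[3L,4L]\mid R\cap[t,t+d]\ne\emptyset\}.$$
Then $|T|\le(d+1)(2d+1)\le d^3$. Take a cut for the layers $[3L,4L]$ and this set $T$. By repeated use of Lemma 5.1(a), each fertile vertex in a layer of $[3L,4L]\setminus T$ satisfies the hypothesis of Lemma 5.3(c).

We claim that the outcome is determined by the values on the cut and by the following data:

- the operations of the first $8L$ layers;
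- the number $\min\{j(4L),n\}$;
- the set $U_{8L}$;
- the set $\mathsf{Pre}_u(I_{8L})$, where $u=w_{4L+1}\cdots w_{8L}$.

Indeed, the data determine $U_t$ for $t\le8L$. By Lemma 5.3(b) they determine $I_{4L}$, and then $I_t$ for $t\le4L$. They also determine $\min\{j(t),n\}$ for $t\le 4L$, which is all that matters after truncation. So they determine the values of the fertile vertices just considered. With the cut, these give the values in layer $3L$, and hence in layer $0$.

The set $U_{8L}$ is the set of predecessors of $\alpha$ under some word in $\mathcal A|_\alpha$, so it is determined by a profile of $\mathcal A|_\alpha$. By Lemma 5.2, each of the four items has $n^{O(1)}$ possibilities.

Altogether there are $n^{O(1)}(2n+2)^{2K}$ outcomes, and Lemma 2.1 applies. ∎

Both conditions on the densities are necessary.

**Lemma 5.5.** *Let $r=1$ and $t=\lfloor n^{1/25}\rfloor$. W.h.p. the sets $\mathsf{Pre}_w(\mathsf{Loc})$, for $w\in\Sigma^t$, are pairwise incomparable.*

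*Proof.* Let $Z_j$ be the generation sizes of a Poisson($1$) tree, and let $\beta_j=\Pr(Z_j>0)$. Then $\beta_0=1$ and $\beta_{j+1}=1-\exp(-\beta_j)$. Since $\beta/(1+\beta)\le1-\exp(-\beta)\le\beta/(1+\beta/2)$, we get $1/(j+1)\le\beta_j\le2/(j+2)$. Differentiating the iterated generating function at $0$ gives
$$\Pr(Z_i=1)=\prod_{j=1}^i(1-\beta_j)\ge\frac2{(i+1)(i+2)}.$$

Fix $w\ne w'$ in $\Sigma^t$, with longest common prefix of length $i$. A *trial* explores along $w$ from an unseen state $x$, and stops after $t^5$ states. It succeeds if generation $i$ is a single state, this state has no $w'_{i+1}$-successor, and generation $t$ is nonempty. In that case $x\in\mathsf{Pre}_w(\mathsf{Loc})\setminus\mathsf{Pre}_{w'}(\mathsf{Loc})$.

We make $t^5$ trials. In the Poisson tree, the three conditions hold with probability $\Omega(t^{-3})$. By Markov's inequality, the size limit is reached with probability $O(t^{-4})$. By (1), the coupling in one trial fails with probability $t^5\cdot O(t^{10}/n+n^{-2/5})=O(t^{-5})$. So each trial succeeds with conditional probability $\Omega(t^{-3})$, and all fail with probability $\exp(-\Omega(t^2))$. There are fewer than $k^{2t}$ pairs $(w,w')$. ∎

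**Theorem 5.6.** *Let $p=1$, and let $r=1$ or $rf=1$. W.h.p. the antichain algorithm for universality builds an antichain of $\exp(\Omega(n^{1/25}))$ pairs during its first inner fixed point.*

*Proof.* In the first outer iteration, $\mathsf{Pre}(Y)\cap\alpha'$ is represented by $(0,\bot)$. This pair subsumes the result of every reset. Write
$$(0,o_w)=\mathsf{step}_{w_1}\circ\dots\circ\mathsf{step}_{w_{|w|}}(0,\bot).$$
The finite values of $o_w$ are at most $2$, so truncation has no effect. W.h.p., for each letter some state has no successor, and then $o_w\ne\bot$ for all nonempty $w$.

Steps are monotone. So after $t+1$ inner rounds, the antichain consists of $(0,\bot)$ and the pointwise minimal pairs among the $(0,o_w)$ with $1\le|w|\le t$. Monotonicity also gives $o_{wu}\le o_w$. If the functions $o_w$ with $|w|=t$ are pairwise incomparable, then all $k^t$ of them occur in the antichain.

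Let $r=1$. Since $\bar o$ and $o$ have the same zeros, induction shows that $o_w(x)>0$ if and only if $x\in\mathsf{Pre}_w(\mathsf{Loc})$. Apply Lemma 5.5 to $\mathcal A$.

Let $rf=1$. By Lemma 5.3(b), for $x\in\alpha$ we have $o_w(x)=\infty$ if and only if $x$ has a $w$-walk in $\mathcal A|_\alpha$. Apply Lemma 5.5 to $\mathcal A|_\alpha$. ∎

The Ramsey-based algorithm [SVW87, FV12] generates all profiles and performs a polynomial test on each pair of them. Since $rf=1$ implies $r>1$, Lemma 5.2 and Theorem 5.6 give the following separation.

**Corollary 5.7.** *For $p=1$ and $r\ne1$, w.h.p. the Ramsey-based algorithm decides universality in polynomial time. This includes the curve $rf=1$, where w.h.p. the antichain algorithm takes time $\exp(\Omega(n^{1/25}))$.*

## 6. Determinization and Language Inclusion

**Theorem 6.1.** *Let $p<1$ or $r\ne1$. There is a polynomial-time algorithm that w.h.p. outputs a deterministic parity automaton equivalent to $\mathcal A$.*

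*Proof.* Let $K=\lceil\sqrt{\log\log n}\rceil$. W.h.p. $\mathcal A$ is $K$-narrow, and it satisfies Lemma 5.1(a) if $p=1$ and $r>1$.

In the acceptance game, the winner from a settled vertex is determined by its state and the next $d$ letters. For $p<1$ this follows from the definition. For $p=1$ the winner is Eve, by repeated use of Lemma 5.1(a). So we may end each play at its first settled vertex without changing the winner of the game.

Divide the input into blocks $u_0,u_1,\dots$ of length $2L$. In the first $L+1$ layers of block $i$, compute a minimum cut $X_i$ for $T=\emptyset$, by a fixed maximum-flow algorithm. It depends only on $u_i$ and has at most $K$ vertices. The algorithm gives up if some cut is larger. Every play passes through $X_0,X_1,\dots$ until it ends.

Consider the game from a vertex of $X_i$ until its first visit to $X_{i+1}$. It is described by a positive Boolean formula in variables $(j,b)$. Here $j\le K$ names the vertex reached, and the bit $b$ tells whether $\alpha$ was visited on the way. The formula depends only on $(u_i,u_{i+1})$ and has a circuit of polynomial size. So its truth table can be computed in polynomial time. The game from $(\iota,0)$ to $X_0$ is described in the same way.

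These formulas define an ABW with an initial state and the $2K$ states $(j,b)$, of which those with $b=1$ are accepting. Its alphabet has polynomial size. It accepts $u_0,(u_0,u_1),(u_1,u_2),\dots$ if and only if $\mathcal A$ accepts $u_0u_1\cdots$.

An ABW with $m$ states translates into an NBW with $2^{O(m)}$ states [MH84]. An NBW with $m$ states translates into a deterministic parity automaton with $2^{O(m\log m)}$ states [Pit07]. Both translations take time polynomial in these bounds and in the size of their input. We obtain a deterministic parity automaton with $2^{2^{O(K)}}=n^{o(1)}$ states. To run it over $\Sigma$, store the previous block and the current partial block, and emit the least significant priority inside blocks. This multiplies its size by at most $k^{4L+1}=n^{O(1)}$. ∎

Under the same assumptions, w.h.p. $\mathcal A$ can therefore be complemented in polynomial time. On the same event, $\mathcal L(\mathcal B)\subseteq\mathcal L(\mathcal A)$ can be decided for every NBW $\mathcal B$ in time polynomial in $n$ and $|\mathcal B|$.

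## 7. Conclusion

On the Tabakov–Vardi model, the median time of the antichain algorithm for universality is polynomial exactly off the curves $r=1$ and $rf=1$. The second curve comes from the way the algorithm records visits to accepting states. In the alternating model, the emptiness algorithm has no critical density.

For the scalability experiment of [DR09] at $r=2$, our results give polynomial growth for $f=0.3$ and $f=0.7$, and superpolynomial growth for $f=0.5$. Table 1 of [DR09] may already show the second curve. As $r$ goes from $2.0$ to $2.4$, the feasible size stays at $120$ for $f=0.5$, while it rises from $200$ to $1000$ for $f=0.7$. This agreement is only suggestive. Our results are asymptotic, and they do not locate the hardest parameters for small automata.

We have not optimized the degrees of the polynomials or the exponent $1/25$. The degree in Theorem 5.4 depends on $\varepsilon$, and we make no claim about expected running times. Nor have we analyzed the inclusion algorithm of [DR09], whose additional intersections create new pairs.
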